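\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MLS}{\mathsf{MLS}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\pow}[1]{\mathscr{P}(#1)}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\Sing}{\mathsf{Sing}}
\newcommand{\Nand}{\mathsf{Nand}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\es}{\varnothing}
\newcommand{\sd}{\mathbin{\triangle}}

\title{On the Convexity of Quantified Conjunctions\\ in Pure Set Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
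Cantone, De Domenico, and Maugeri proved that Multi-Level Syllogistic ($\MLS$) is convex: if a conjunction of its literals implies a disjunction of equalities, then it implies one of them. We ask which quantifiers this property can withstand. Given a prefix $Q$, we consider the finite conjunctions of formulae obtained by placing $Q$ in front of a conjunction of $\MLS$-literals, with Boolean terms allowed and with quantifiers ranging over the von Neumann universe. We prove that this language is convex if and only if no existential quantifier follows a universal one in $Q$. In the convex cases that involve a universal quantifier, satisfiability is $\EXP$-complete. For the prefix $\forall\exists\exists$ it is undecidable. When the prefix is unrestricted, disjunction and negation become redundant: every first-order formula of set theory is equivalent in ZF to a quantified conjunction of atoms $x\in y$ and $x=y\setminus z$.

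\smallskip
\noindent\textbf{Keywords:} convex theories, quantifier prefixes, decision problem, computable set theory.
\end{abstract}

\section*{Introduction}

The Nelson-Oppen method \cite{NO79} combines decision procedures by letting them exchange equalities between shared variables. The exchange needs no case splitting when the component theories are \emph{convex}, that is, when a conjunction of constraints implies a finite nonempty disjunction of equalities only if it implies one of the disjuncts. It is therefore useful to know how rich a constraint language can become before it ceases to be convex.

For pure set theory, this line of research was opened by Cantone, De Domenico, and Maugeri \cite{CDM21}. They proved the convexity of Multi-Level Syllogistic ($\MLS$), the unquantified language of $\cup,\cap,\setminus,=,\in$, whose satisfiability problem was solved in \cite{FOS80} and shown to be $\mathsf{NP}$-complete in \cite{COP90}. They also showed that convexity is lost upon adding the singleton, powerset, general union, or Cartesian product operator.

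A language can also be enriched by quantification, with no new operator. Existential quantifiers are harmless, since they amount to fresh variables. Indeed, they are used in \cite{CDM21} to reduce every literal to atoms of the types $x\in y$ and $x=y\setminus z$. Universal quantifiers yield constraints of a different kind, even in front of a single literal:
\begin{equation}\label{eq:examples}
\begin{aligned}
(\forall z)\ z\cap y\in x &\qquad\text{says that } \pow{y}\subseteq x,\\
(\forall z)\ z\setminus y\notin x &\qquad\text{says that every member of $x$ meets $y$},\\
(\forall z)\ z\cup y\notin x &\qquad\text{says that no member of $x$ includes $y$}.
\end{aligned}
\end{equation}
This leads to our question: \emph{which quantifier prefixes can be placed in front of conjunctions of $\MLS$-literals without destroying convexity?}

Quantified fragments of set theory have long been studied from the point of view of decidability. See \cite{BFOS81,PP88} for positive and negative results on restricted quantifiers, and \cite{OPP96,OP12} for the prefixes $\exists^*\forall$ and $\exists^*\forall^*$. Those fragments admit disjunctions in the matrix, so the question of convexity does not arise for them. Without membership, the whole first-order theory of inclusion is decidable \cite{HK16}. Quantified conjunctions over a fixed structure are the subject of quantified constraint satisfaction \cite{BBCJK09}, but we know of no earlier study of them over the literals of $\MLS$.

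In this paper we answer the question for every prefix $Q$. Let $\MLS[Q]$ be the language of finite conjunctions of $Q$-quantified conjunctions of literals. Our main result is that
\[
\MLS[Q]\text{ is convex}\quad\Longleftrightarrow\quad Q\in\exists^*\forall^*.
\]
The theorem of \cite{CDM21} is the case $Q\in\exists^*$. In all the other convex cases, satisfiability turns out to be $\EXP$-complete.

Beyond this boundary, convexity fails in a strong sense. With the help of auxiliary variables, the prefix $\forall\exists$ expresses $p=\es\vee q=\es$, and the prefix $\forall\exists\exists$ expresses that a set is a singleton. We deduce that $\MLS[\forall\exists\exists]$ is undecidable. We also deduce that \emph{every} formula of set theory can be written using only quantifiers, conjunction, and the two types of atoms used in \cite{CDM21}. This is reminiscent of the elimination of Boolean connectives from word equations \cite{KMP00}, except that here convexity makes an alternation of quantifiers unavoidable.

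\begin{center}---------------\end{center}

Section~\ref{sec:syntax} defines the languages $\MLS[Q]$. Section~\ref{sec:convex} treats the convex prefixes and their complexity. Section~\ref{sec:nonconvex} treats the remaining prefixes, and Section~\ref{sec:conclusions} lists some open problems.

\section{Syntax and semantics of $\MLS[Q]$}\label{sec:syntax}

\textsc{Terms} are built from set variables and $\es$ by means of $\cup$, $\cap$, and $\setminus$. We write $s\sd t$ for $(s\setminus t)\cup(t\setminus s)$. The \textsc{literals} are
\[
s=t,\qquad s\neq t,\qquad s\in t,\qquad s\notin t,
\]
where $s$ and $t$ are terms. By naming subterms and applying the equivalences listed in \cite[Section~1]{CDM21}, every literal can be rewritten as an existentially quantified conjunction of atoms of the types
\begin{equation}\label{eq:atoms}
x\in y,\qquad x=y\setminus z,
\end{equation}
where $x,y,z$ are variables.

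A \textsc{prefix} is a finite word $Q=Q_1\cdots Q_k$ over $\{\forall,\exists\}$. A \textsc{$Q$-constraint} is a formula
\[
(Q_1z_1)\cdots(Q_kz_k)\,\psi,
\]
where $\psi$ is a conjunction of literals, possibly with further free variables. An \textsc{$\MLS[Q]$-conjunction} is a finite conjunction of $Q$-constraints. Constraints are not negated, as this would introduce disjunctions outright. Vacuous quantifiers are allowed. Hence $\MLS[Q]$ subsumes $\MLS[Q']$ whenever $Q'$ is a \textsc{subword} of $Q$, namely a word obtained from $Q$ by deleting letters.

A \textsc{set assignment} $M$ maps finitely many variables into the von Neumann universe $\mathcal V$. Operators and relators have their usual meaning, and quantifiers range over all of $\mathcal V$. If $M$ makes $\varphi$ true, we call it a \textsc{model} of $\varphi$ and write $M\models\varphi$. We write $\models\varphi$ when every assignment to the free variables of $\varphi$ is a model. The rank of a set $e$ is denoted by $\rk(e)$. We argue in ZFC, but choice is used only in Section~\ref{sec:undecidable}.

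We say that $\MLS[Q]$ is \textsc{convex} if, for every $\MLS[Q]$-conjunction $\varphi$ and every finite nonempty set $\mathcal E$ of equalities between variables,
\[
\models\varphi\rightarrow\bigvee\mathcal E\qquad\text{implies}\qquad\models\varphi\rightarrow\ell\ \text{ for some }\ell\in\mathcal E.
\]

\section{Convexity for the prefixes $\exists^*\forall^*$}\label{sec:convex}

Let $Q\in\exists^*\forall^*$ and let $\varphi$ be an $\MLS[Q]$-conjunction. We replace the existentially quantified variables by fresh free ones. This affects neither satisfiability nor the consequences of $\varphi$ in the original variables. We then distribute the universal quantifiers over conjunctions and rewrite $s=t$ as $s\sd t=\es$. Thus we may assume that each conjunct of $\varphi$ has one of the forms
\begin{equation}\label{eq:forms}
(\forall\bar z)\ t=\es,\qquad(\forall\bar z)\ t\neq\es,\qquad(\forall\bar z)\ t\in s,\qquad(\forall\bar z)\ t\notin s,
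\end{equation}
where the tuple $\bar z$ may be empty. Let $x_1,\dots,x_n$ comprise the free variables of $\varphi$ and those of the equalities under consideration.

\subsubsection*{Proof overview}

The proof in \cite{CDM21} separates two variables by inserting a new element into a model, and then repairs the finitely many membership literals that have been disturbed. In our setting, a new member of $y$ also creates new subsets of $y$, and a constraint such as $\pow{y}\subseteq x$ applies to all of them. We shall therefore rebuild the model from its Venn diagram.

We first characterize the collections of Venn regions that can be exactly the nonempty ones in a model of $\varphi$. The characterization involves two orderings. One records when each region receives its first member, and the other when it is completed. Given these orderings, a recursion on $\in$ assigns a region to every set in $\mathcal V$ and so produces a model. We then observe that the collections so characterized are closed under union. The largest one yields a model in which only the implied equalities hold.

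The use of ordered Venn regions, or \emph{places}, is classical: it goes back to \cite{FOS80} and, in the presence of the powerset operator, to \cite{CFS85}.

\subsubsection*{Proof details}

A \textsc{place} is an element of $\{0,1\}^n$, and $\zero$ is the all-zero place. Given an assignment $M$, the place $\pl(e)$ of a set $e$ has $r$-th bit $1$ if and only if $e\in Mx_r$. For a set $P$ of places we put
\[
M[P]:=\{e\in\mathcal V\mid\pl(e)\in P\},
\]
and we write $M[\sigma]$ for $M[\{\sigma\}]$. The class $M[P]$ is a set exactly when $\zero\notin P$. Let $\Pi(M):=\{\sigma\mid M[\sigma]\neq\es\}$, so that $\zero\in\Pi(M)$.

A term $t(\bar x,\bar z)$ defines a Boolean function $t(\sigma,\beta)$ of a place $\sigma$ and of a bit vector $\beta$ for $\bar z$. This function vanishes when all its arguments do. Put
\[
\lo(t):=\{\sigma\mid t(\sigma,\beta)=1\text{ for all }\beta\},\qquad
\hi(t):=\{\sigma\mid t(\sigma,\beta)=1\text{ for some }\beta\}.
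\]
In particular, $\zero\notin\lo(t)$.

\begin{lemma}\label{lem:literals}
For every assignment $M$ over $x_1,\dots,x_n$:
\begin{enumerate}[label=(\alph*)]
\item $M\models(\forall\bar z)\ t=\es$ if and only if $\Pi(M)\cap\hi(t)=\es$;
\item $M\models(\forall\bar z)\ t\neq\es$ if and only if $\Pi(M)\cap\lo(t)\neq\es$;
\item $M\models(\forall\bar z)\ t\in s$ if and only if no set $e$ with $M[\lo(t)]\subseteq e\subseteq M[\hi(t)]$ has its place in
\[
C:=\{\sigma\mid t(\sigma,\beta)=0\text{ and }s(\sigma,\beta)=0\text{ for some }\beta\}.
\]
The same holds for $(\forall\bar z)\ t\notin s$, with $s(\sigma,\beta)=1$ in the definition of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\bar z$ varies, every value $e$ of $t$ satisfies $M[\lo(t)]\subseteq e\subseteq M[\hi(t)]$. Conversely, let $e$ be a set between these bounds. For every set $d$ there is a vector $\beta_d$ such that $t(\pl(d),\beta_d)=1$ if and only if $d\in e$. We may take $\beta_d$ to be zero whenever $d\notin e\cup\{e\}\cup\bigcup_rMx_r$. Then the classes $z_i:=\{d\mid\beta_d(i)=1\}$ are sets, and they give $t$ the value $e$. So the values of $t$ are precisely the sets between the two bounds, which proves (a) and (b).

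For (c), suppose that some $\bar z$ falsifies the literal. Let $e$ be the value of $t$, and let $\beta$ record the memberships of $e$ in $\bar z$. Since $e\notin e$, we have $t(\pl(e),\beta)=0$, and so $\beta$ witnesses $\pl(e)\in C$. Conversely, let $e$ lie between the bounds and let $\beta$ witness $\pl(e)\in C$. Again since $e\notin e$, the construction above can be carried out with $\beta_e=\beta$. The resulting $\bar z$ falsifies the literal.
\end{proof}

By Lemma~\ref{lem:literals}, we can compute from $\varphi$ a set $F$ of places, a family $\mathcal N$ of sets of places, and triples $(B_j,H_j,C_j)_{j\in I}$ of sets of places with $\zero\notin B_j$, one triple for each conjunct of the last two forms in \eqref{eq:forms}, such that $M\models\varphi$ if and only if:
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} $\Pi(M)$ is disjoint from $F$ and meets every $N\in\mathcal N$;
\item\label{M2} for all $j\in I$ and all sets $e$, if $M[B_j]\subseteq e\subseteq M[H_j]$ then $\pl(e)\notin C_j$.
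\end{enumerate}
A single set $e$ may fall under several instances of \ref{M2}. Accordingly, for $J\subseteq I$ we put
\[
B_J:=\bigcup_{j\in J}B_j,\qquad H_J:=\bigcap_{j\in J}H_j,\qquad C_J:=\bigcup_{j\in J}C_j,
\]
where $H_\es$ is the set of all places. Given a set $\Pi$ of places, we call $J$ \textsc{$\Pi$-feasible} if $\Pi\cap B_J\subseteq H_J$.

\begin{definition}
A set $\Pi$ of places is \textsc{admissible} if $\zero\in\Pi$ and the following conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Pi$ is disjoint from $F$ and meets every $N\in\mathcal N$.
\item\label{A2} $\Pi$ has an enumeration $\sigma_1,\dots,\sigma_k$ such that, whenever $\sigma_i\in C_j$ and $\Pi\cap B_j=\es$, there is an $i'<i$ with $\sigma_{i'}\notin H_j$.
\item\label{A3} There is a \emph{height} function $h\colon\Pi\to\nats\cup\{\infty\}$, infinite exactly at $\zero$, such that for every $\Pi$-feasible $J$ some place $\omega_J\in\Pi\setminus C_J$ satisfies
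\[
\omega_J=\zero\qquad\text{or}\qquad h(\omega_J)>h(\rho)\ \text{ for all }\rho\in\Pi\cap H_J.
\]
\end{enumerate}
\end{definition}

\begin{example}
Let $\varphi$ be $(\forall z)\ z\cap y\in x$, and write places as pairs of bits for $x,y$. There is a single triple, namely $B_1=\es$, $H_1=\{01,11\}$, $C_1=\{00,01\}$. The set $\{10,00,01\}$ is admissible: enumerate it in this order and put $h(01)=0$, $h(10)=1$, $\omega_\es=00$, $\omega_{\{1\}}=10$.

Now add the literal $x\setminus y=\es$, which forbids the place $10$. The only remaining candidate for $\omega_{\{1\}}$ is $11$. Since $11\in H_1$, it would have to be higher than itself. So no set is admissible, in agreement with the fact that $\pow{y}\subseteq y$ is impossible.\qed
\end{example}

\begin{lemma}\label{lem:necessary}
If $M\models\varphi$, then $\Pi(M)$ is admissible.
\end{lemma}

\begin{proof}
Let $\Pi:=\Pi(M)$. Condition \ref{A1} is \ref{M1}.

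For \ref{A2}, list the places $\sigma\in\Pi$ according to the least rank of a member of $M[\sigma]$, breaking ties arbitrarily. Suppose that $\sigma_i\in C_j$ and $\Pi\cap B_j=\es$, and let $e$ have least rank in $M[\sigma_i]$. As $M[B_j]$ is empty, \ref{M2} yields some $d\in e$ with $\pl(d)\notin H_j$. Since $\rk(d)<\rk(e)$, the place of $d$ precedes $\sigma_i$.

For \ref{A3}, give the nonzero places $\sigma\in\Pi$ finite heights ordered in the same way as the ordinals $\rk(M[\sigma])$. Let $J$ be $\Pi$-feasible. Then $M[B_J]$ is a set included in $M[H_J]$, and by \ref{M2} every set $e$ with $M[B_J]\subseteq e\subseteq M[H_J]$ has its place outside $C_J$. If $\zero\in H_J$, these sets form a proper class. One of them then has place $\zero$, and we take $\omega_J:=\zero$. Otherwise $e:=M[H_J]$ is a set, and we take $\omega_J:=\pl(e)$. If $\omega_J\neq\zero$, then
\[
\rk(M[\omega_J])>\rk(e)\geq\rk(M[\rho])\qquad\text{for all }\rho\in\Pi\cap H_J.\qedhere
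\]
\end{proof}

The converse is the main step of the proof.

\begin{lemma}\label{lem:sufficient}
If $\Pi$ is admissible, then $\varphi$ has a model $M$ with $\Pi(M)=\Pi$ whose values are hereditarily finite.
\end{lemma}

\begin{proof}
Fix $\sigma_1,\dots,\sigma_k$, $h$, and the places $\omega_J$ as in \ref{A2} and \ref{A3}. Identifying natural numbers with von Neumann numerals, define the \emph{tags}
\[
a_i:=i,\qquad b_i:=\{1,\dots,k\}\cup\{k+i\}\qquad(1\leq i\leq k).
\]
No $b_i$ is a numeral, so the $2k$ tags are distinct and no $b_i$ is a member of a tag. Moreover, $a_{i'}\in a_i\cap b_i$ whenever $i'<i$.

We define a labelling $\lambda\colon\mathcal V\to\Pi$ by recursion on $\in$. For the tags, put $\lambda(a_i):=\lambda(b_i):=\sigma_i$. For any other set $e$, put $\lambda(e):=\omega_{J(e)}$, where
\[
J(e):=\{j\in I\mid b_i\in e\text{ whenever }\sigma_i\in B_j,\ \text{ and }\ \lambda(d)\in H_j\text{ for all }d\in e\}.
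\]
This is legitimate because $J(e)$ is $\Pi$-feasible. Indeed, if $\sigma_i\in B_{J(e)}$, then $b_i\in e$, and hence $\sigma_i=\lambda(b_i)\in H_{J(e)}$.

We claim that, for $\sigma\in\Pi\setminus\{\zero\}$, the class $\lambda^{-1}(\sigma)$ is a hereditarily finite set. We argue by induction on $h(\sigma)$. Let $e$ be a set with label $\sigma$ that is not a tag. The members of $e$ have labels in $\Pi\cap H_{J(e)}$, and by \ref{A3} these labels have height less than $h(\sigma)$. So $e$ is a subset of $\bigcup_{h(\rho)<h(\sigma)}\lambda^{-1}(\rho)$, which is hereditarily finite by the inductive hypothesis. As the tags are hereditarily finite too, the claim follows.

We can thus define
\[
Mx_r:=\bigcup\{\lambda^{-1}(\sigma)\mid\sigma\in\Pi,\ \sigma(r)=1\}.
\]
Then $\pl(e)=\lambda(e)$ for every set $e$. Thanks to the tags, $\Pi(M)=\Pi$, and \ref{M1} follows from \ref{A1}.

To check \ref{M2}, let $M[B_j]\subseteq e\subseteq M[H_j]$. If $e$ is not a tag, then $j\in J(e)$, and so $\lambda(e)=\omega_{J(e)}\notin C_j$. Now let $e$ be $a_i$ or $b_i$. As none of $b_1,\dots,b_k$ belongs to $e$, we have $\Pi\cap B_j=\es$. If $\sigma_i$ were in $C_j$, then \ref{A2} would give an $i'<i$ with $\sigma_{i'}\notin H_j$. This contradicts $a_{i'}\in e\subseteq M[H_j]$.
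\end{proof}

\begin{lemma}\label{lem:union}
If $\Pi$ and $\Pi'$ are admissible, then so is $\Pi\cup\Pi'$.
\end{lemma}

\begin{proof}
Condition \ref{A1} is immediate.

For \ref{A2}, list $\Pi$ in its given order, followed by $\Pi'\setminus\Pi$ in the order inherited from $\Pi'$. If $B_j$ is disjoint from $\Pi\cup\Pi'$, it is disjoint from each of the two sets. Each place of $\Pi$ keeps its predecessors from $\Pi$, and each place of $\Pi'\setminus\Pi$ keeps its predecessors from $\Pi'$. So the required earlier place is still available.

For \ref{A3}, increase the heights of the places of $\Pi$ by one, and give height $0$ to those of $\Pi'\setminus\Pi$. Every $(\Pi\cup\Pi')$-feasible $J$ is $\Pi$-feasible, and the place $\omega_J$ chosen for $\Pi$ still meets the requirement.
\end{proof}

Suppose now that $\varphi$ is satisfiable. By Lemmas~\ref{lem:necessary} and~\ref{lem:union}, there is a largest admissible set $\Pi^*$. By Lemma~\ref{lem:sufficient}, $\Pi^*=\Pi(M^*)$ for some model $M^*$ of $\varphi$. An assignment $M$ satisfies $x_r=x_{r'}$ exactly when $\sigma(r)=\sigma(r')$ for all $\sigma\in\Pi(M)$. Since $\Pi(M)\subseteq\Pi^*$ for every model $M$ of $\varphi$, each equality that holds in $M^*$ holds in all models. Hence, if $\varphi$ implies $\bigvee\mathcal E$, it implies any member of $\mathcal E$ that is true in $M^*$, and there is at least one. The case of an unsatisfiable $\varphi$ being trivial, we have proved:

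\begin{theorem}\label{thm:convex}
For every $Q\in\exists^*\forall^*$, the language $\MLS[Q]$ is convex. Moreover, every satisfiable $\MLS[Q]$-conjunction has a model with hereditarily finite values in which two of its free variables are equal only if they are equal in all of its models.
\end{theorem}

The negation of a universally quantified \emph{literal} is an existential constraint. Hence $\MLS$ remains convex when the three predicates in \eqref{eq:examples} are added to it together with their negations. In particular, $\pow{y}\subseteq x$ preserves convexity, although $\pow{y}=x$ does not \cite{CDM21}.

\subsection{Complexity of the convex cases}

We first show that $\Pi^*$ can be computed by successive deletions, in the style of Pratt's elimination method \cite{Pra79}.

\begin{lemma}\label{lem:upper}
For $Q\in\exists^*\forall^*$, one can decide in exponential time whether an $\MLS[Q]$-conjunction is satisfiable and, if it is, list the equalities between its free variables that it implies.
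\end{lemma}

\begin{proof}
For a set $\Pi$ of places containing $\zero$, define $S(\Pi)$ and $T(\Pi)$ by applying the following rules as long as possible.
\begin{itemize}
\item Starting from $S=\es$, add $\sigma\in\Pi$ to $S$ if $S\not\subseteq H_j$ for every $j$ such that $\sigma\in C_j$ and $\Pi\cap B_j=\es$.
\item Starting from $T=\{\zero\}$, add $\sigma\in\Pi$ to $T$ if $T\not\subseteq C_J$ for every $\Pi$-feasible $J$ such that $\sigma\in H_J$.
\end{itemize}
The rules are monotone, so the order of application is irrelevant. Condition \ref{A2} says exactly that $S(\Pi)=\Pi$. We claim that \ref{A3} holds if and only if $T(\Pi)=\Pi$ and
\begin{equation}\label{eq:final}
\text{for every $\Pi$-feasible $J$:}\qquad\Pi\not\subseteq C_J\quad\text{and}\quad\zero\notin H_J\cap C_J.
\end{equation}

Assume \ref{A3}. Then all places of $\Pi$ enter $T$, in order of decreasing height. Also \eqref{eq:final} holds, since $\omega_J\in\Pi\setminus C_J$ and since $\zero\in H_J$ forces $\omega_J=\zero$. For the converse, give the places strictly decreasing heights in the order in which they enter $T$, and let $J$ be $\Pi$-feasible. If $\zero\in H_J$, take $\omega_J:=\zero$. If $\Pi\cap H_J=\es$, take any place of $\Pi\setminus C_J$. In the remaining case, the first place of $\Pi\cap H_J$ to enter $T$ was preceded by a place outside $C_J$, which serves as $\omega_J$. This proves the claim.

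As $\Pi$ grows, fewer sets $J$ are feasible and fewer sets $B_j$ are disjoint from $\Pi$. Hence $S(\Pi)$ and $T(\Pi)$ are monotone in $\Pi$, and \eqref{eq:final} is inherited by supersets.

The algorithm starts from the set $\Pi$ of all places outside $F$. It replaces $\Pi$ by $S(\Pi)\cap T(\Pi)$ until nothing changes, and rejects as soon as $\zero\notin\Pi$. It accepts if the final $\Pi$ satisfies \ref{A1} and \eqref{eq:final}, in which case $\Pi$ is admissible. By monotonicity, every admissible set is included in $\Pi$ throughout. So, if an admissible set exists, the final $\Pi$ passes both tests and equals $\Pi^*$. The implied equalities can then be read off $\Pi^*$. There are only exponentially many places, vectors $\beta$, and sets $J$, whence the time bound.
\end{proof}

One universal quantifier suffices for a matching lower bound.

\begin{lemma}\label{lem:lower}
Satisfiability of $\MLS[\forall]$-conjunctions is $\EXP$-hard.
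\end{lemma}

\begin{proof}
Every language in $\EXP$ is accepted by an alternating Turing machine working in polynomial space \cite{CKS81}. We may assume that all computation paths halt and that every non-halting configuration has two successors, numbered $0$ and $1$. Fix an input, encode configurations in the usual way as strings $c\in\{0,1\}^k$ with $k$ polynomial, and let $c^0$ be the initial one. For $r,\gamma\in\{0,1\}$, let $f_r(c,\gamma)$ be successor number $r$ of $c$ if $c$ is universal, and successor number $\gamma$ if $c$ is existential. The bits of $f_r(c,\gamma)$, and the properties of being non-halting and of being a rejecting halt, are given by Boolean formulae computable in polynomial time.

We use variables $g,y_0,y_1$ and $x_{i,\varepsilon}$, for $1\leq i\leq k$ and $\varepsilon\in\{0,1\}$, and the terms
\[
K:=\bigcap_i(x_{i,0}\sd x_{i,1}),\qquad D:=\bigcup_i(x_{i,0}\cap x_{i,1}).
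\]
Each $e\in K$ determines a string $c(e)$, whose $i$-th bit is $1$ when $e\in x_{i,1}$, and a bit $\gamma(e)$, which is $1$ when $e\in g$. Boolean formulae in $c(e)$ and $\gamma(e)$ translate into terms, with negation read as complement in $K$. We thus obtain terms of polynomial size for
\begin{align*}
R&=\{e\in K\mid c(e)\text{ is a rejecting halt}\},\\
Y_{r,i,\varepsilon}&=\{e\in K\mid c(e)\text{ is non-halting and bit $i$ of }f_r(c(e),\gamma(e))\text{ is }\varepsilon\}.
\end{align*}
Let $\varphi$ be the conjunction, over all $r,i,\varepsilon$, of
\begin{equation}\label{eq:hard}
D\in x_{i,c^0_i},\qquad R=\es,\qquad(\forall z)\ \ y_r\cup(z\cap Y_{r,i,\varepsilon})\in x_{i,\varepsilon}.
\end{equation}

\emph{If $\varphi$ has a model, the machine accepts.} In such a model, say that $e$ \emph{represents} $c$ if $\rk(e)\geq\rk(D)$ and $e\in x_{i,c_i}$ for all $i$. In that case $e\notin D$, so $e\in K$ and $c(e)=c$. The set $D$ represents $c^0$, and no rejecting halt is represented. If $e$ represents a non-halting configuration $c$, then $y_r\cup\{e\}$ represents $f_r(c,\gamma(e))$ for $r=0,1$, as we see by taking $z=\{e\}$. By induction on the length of the longest remaining computation, the machine accepts from every reachable configuration that is represented, and in particular from $c^0$.

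\emph{If the machine accepts, $\varphi$ has a model.} Fix a winning choice $\gamma_c$ for the existential configurations from which the machine accepts, and put $\gamma_c:=0$ elsewhere. Write $f_r(c):=f_r(c,\gamma_c)$. Let $W$ be the set of configurations reached from $c^0$ by applying $f_0$ and $f_1$ to non-halting configurations. It contains no rejecting halt, and its successor graph is acyclic. We identify a string $c$ with the set $\{(i,c_i)\mid1\leq i\leq k\}$.

Put $p_0:=\es$, $p_1:=\{\{\es\}\}$, $y_r:=\{p_r\}$, and $e_0:=\{y_0,y_1\}$. By recursion on $\in$, define $L(e)\subseteq\{1,\dots,k\}\times\{0,1\}$ as follows:
\begin{itemize}
\item $L(y_0)$ and $L(y_1)$ contain all pairs, and $L(e_0):=c^0$;
\item $L(y_r\cup Z):=\bigcap_{d\in Z}f_r(L(d))$, if $Z\neq\es$ and $L(d)$ is a non-halting member of $W$ for every $d\in Z$;
\item $L(e):=\es$ in all other cases.
\end{itemize}
None of $p_0,p_1,e_0$ has $p_0$ or $p_1$ as a member. Hence $L(p_0)=L(p_1)=\es$, the cases do not overlap, and $r$ and $Z$ are uniquely determined in the second case.

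If $L(y_r\cup Z)=c\in W$ in the second case, then $f_r(L(d))=c$ for all $d\in Z$. By induction along the acyclic successor graph, $L^{-1}(c)$ is therefore finite for every $c\in W$. It follows that $L(e)\neq\es$ for only finitely many $e$. So we can put
\[
x_{i,\varepsilon}:=\{e\mid(i,\varepsilon)\in L(e)\},\qquad g:=\{e\mid L(e)\in W\text{ and }\gamma_{L(e)}=1\}.
\]
Unless $e$ is $y_0$ or $y_1$, the set $L(e)$ is included in a member of $W$. Thus $D=e_0$ and $K=L^{-1}(W)$, which gives the first two conjuncts in \eqref{eq:hard}. The third holds by the first case in the definition of $L$ when $z\cap Y_{r,i,\varepsilon}$ is empty, and by the second case otherwise.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} yield:

\begin{theorem}\label{thm:exp}
If $Q\in\exists^*\forall^*$ contains a universal quantifier, then satisfiability of $\MLS[Q]$-conjunctions is $\EXP$-complete.
\end{theorem}

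\section{Non-convex prefixes}\label{sec:nonconvex}

All the results of this section rest on one conjunction of four literals. Consider the terms
\[
v_0:=c\cup(m\setminus w),\qquad v_1:=c\cup p\cup(m\cap w\cap w'),\qquad v_2:=c\cup q\cup((m\cap w)\setminus w'),
\]
and put
\[
\Gamma(p,q)\ :=\ \ (c\cup m)\cap(p\cup q)=\es\ \wedge\ v_0\notin u\setminus m\ \wedge\ v_1\in u\cup m\ \wedge\ v_2\in u\cup m.
\]
The variables $c,m,u,w,w'$ are left implicit in this notation.

The idea is as follows. The sets $v_0,v_1,v_2$ cover $m$, so by well-foundedness they cannot all belong to $m$. One of the last three literals must then be satisfied thanks to $u$. If $p$ and $q$ are both nonempty, a suitable $u$ prevents this by separating the possible values of $v_0$ from those of $v_1$ and $v_2$. If $p$ is empty, then $c\cup m$ is a possible value of both $v_0$ and $v_1$, and it helps one of them whether or not it belongs to $u$. The same goes for $q$ and $v_2$.

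\begin{lemma}\label{lem:gadget}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma(p,q)$ holds and $v_0\in u$, then $v_1\in u$ or $v_2\in u$.
\item Suppose that $p$ or $q$ is empty. Put $c:=\{p\cup q\}$ and $m:=\{c,\,c\cup p\cup q\}$. Put $w':=m$ if $p=\es$, and $w':=\es$ otherwise. Then for every $u$ there is a $w$ such that $\Gamma(p,q)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $v_0,v_1,v_2$ all belong to $m$. Since $m\subseteq v_0\cup v_1\cup v_2$, each of them belongs to one of the three. This is impossible for one of largest rank.

(b) All members of $c\cup m$ have rank at least $\rk(p\cup q)$, so the first literal holds. Note that $c$, $c\cup p$, and $c\cup q$ belong to $m$. If $c\cup m\notin u$, take $w:=\es$, so that
\[
(v_0,v_1,v_2)=(c\cup m,\ c\cup p,\ c\cup q).
\]
If $c\cup m\in u$, take $w:=m$. Then $(v_0,v_1,v_2)$ is $(c,\ c\cup m,\ c\cup q)$ when $p=\es$, and $(c,\ c\cup p,\ c\cup m)$ otherwise. In each case the last three literals hold.
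\end{proof}

\begin{lemma}\label{lem:or}
$\models\ (p=\es\vee q=\es)\ \longleftrightarrow\ (\exists c,m,w')(\forall u)(\exists w)\,\Gamma(p,q)$.
\end{lemma}

\begin{proof}
The implication from left to right is Lemma~\ref{lem:gadget}(b). For the converse, take $u:=\pow{c\cup m}$ and a corresponding $w$. Then $v_0\in u$. By Lemma~\ref{lem:gadget}(a), $v_1$ or $v_2$ is a subset of $c\cup m$, and hence so is $p$ or $q$. As both are disjoint from $c\cup m$, one of them is empty.
\end{proof}

By Lemma~\ref{lem:or}, the $\MLS[\forall\exists]$-conjunction
\[
e=\es\ \wedge\ (\forall u)(\exists w)\,\Gamma(p,q)
\]
implies $p=e\vee q=e$, but it has a model with $p\neq e$ and a model with $q\neq e$. So $\MLS[\forall\exists]$ is not convex. Every prefix outside $\exists^*\forall^*$ has $\forall\exists$ as a subword. Together with Theorem~\ref{thm:convex}, this gives our main result.

\begin{theorem}\label{thm:main}
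For every prefix $Q$, the language $\MLS[Q]$ is convex if and only if $Q\in\exists^*\forall^*$.
\end{theorem}

\subsection{Eliminating disjunction and negation}

In Lemma~\ref{lem:or}, the variable $w'$ selects the true disjunct. By moving it inside the universal quantifier, we allow the selection to depend on $u$. A nonempty set $b$ is a singleton exactly when $b\cap u$ or $b\setminus u$ is empty for every $u$. This suggests the $\forall\exists\exists$-constraint
\[
\Sing(b,c,m)\ :=\ (\forall u)(\exists w,w')\big(b\neq\es\ \wedge\ c\cup(m\cap u)\notin b\ \wedge\ \Gamma(b\cap u,\ b\setminus u)\big).
\]
The second literal keeps the two roles of $u$ from interfering.

\begin{lemma}\label{lem:sing}
A set $b$ is a singleton if and only if $\Sing(b,c,m)$ holds for some $c$ and $m$.
\end{lemma}

\begin{proof}
Let $b$ be a singleton, and put $c:=\{b\}$ and $m:=\{c,\,c\cup b\}$. For any $u$, the set $c\cup(m\cap u)$ has $b$ as a member, so it does not belong to $b$. The sets $p:=b\cap u$ and $q:=b\setminus u$ have union $b$, and one of them is empty. Thus Lemma~\ref{lem:gadget}(b) provides $w$ and $w'$.

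Conversely, suppose that $\Sing(b,c,m)$ holds. Then $b$ is nonempty and disjoint from $c\cup m$. By the second literal, $b$ is also disjoint from
\[
U:=\{c\cup y\mid y\subseteq m\}.
\]
Assume that $b$ has at least two members, and let $a$ be one of least rank. Take $u:=U\cup\{a\}$ and corresponding $w,w'$. Then $v_0\in U$. Both $b\cap u=\{a\}$ and $b\setminus u=b\setminus\{a\}$ are nonempty, so each of $v_1,v_2$ contains a member of $b$. Hence neither belongs to $U$, and both have rank greater than $\rk(a)$. Therefore neither belongs to $u$, contradicting Lemma~\ref{lem:gadget}(a).
\end{proof}

The two subsets of a singleton can serve as truth values, and this suffices to express every clause.

\begin{theorem}\label{thm:normal}
From any first-order formula $\varphi$ in $\in$ and $=$ one can compute a prenex formula, provably equivalent to $\varphi$ in ZF, whose matrix is a conjunction of atoms of the types $x\in y$ and $x=y\setminus z$. If $\varphi$ is an equality-free prenex formula with prefix in $\exists^*\forall^*\exists^*$, then the new prefix can be taken in $\exists^*\forall^*\exists^*$ as well.
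\end{theorem}

\begin{proof}
By extensionality we can eliminate equality. So we may assume that $\varphi$ is prenex and that its matrix is a conjunction of clauses whose literals have the forms $x\in y$ and $x\notin y$. For such a literal $\ell$ and a term $t$, define $\ell^{\,t}$, with $v$ a fresh variable, by
\begin{align*}
(x\in y)^t&:=(\exists v)(x\sd t\in v\ \wedge\ x\notin v\setminus y),\\
(x\notin y)^t&:=(\exists v)(x\sd t\in v\ \wedge\ x\notin v\cap y).
\end{align*}
If $t$ is empty, then $\ell^{\,t}$ implies $\ell$, and the witness $v=\{x\}$ gives the converse. If $t$ is nonempty, then $x\sd t\neq x$, and $\ell^{\,t}$ holds with $v=\{x\sd t\}$.

Let $b$ be a singleton. Then $b\cap w_1\cap\dots\cap w_r$ is empty if and only if some $b\cap w_i$ is. Consequently, the clause $\ell_1\vee\dots\vee\ell_r$ is equivalent to
\[
(\exists w_1,\dots,w_r)\Big(b\cap w_1\cap\dots\cap w_r=\es\ \wedge\ \bigwedge_{i=1}^r\ell_i^{\,b\cap w_i}\Big).
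\]
Indeed, if $\ell_i$ is true, one can take $w_i=\es$ and $w_j=b$ for $j\neq i$.

Let $b,c,m$ be fresh variables, and let $\varphi'$ result from $\varphi$ by replacing every clause in this way. By Lemma~\ref{lem:sing}, $\varphi$ is equivalent to
\[
(\exists b,c,m)\big(\Sing(b,c,m)\wedge\varphi'\big).
\]
We put this formula in prenex form and reduce its literals to the atoms \eqref{eq:atoms}. The reduction only appends existential quantifiers. If $\varphi$ has prefix in $\exists^*\forall^*\exists^*$, we place the universal quantifier of $\Sing$ in the universal block and its two existential quantifiers in the final block. No step of the argument uses choice.
\end{proof}

For instance, $x=\pow{y}$ and $x=\bigcup y$ can be expressed by $\exists^*\forall^*\exists^*$-quantified conjunctions of the atoms \eqref{eq:atoms}. By Theorem~\ref{thm:convex} and the non-convexity results of \cite{CDM21}, the last block of quantifiers cannot be dropped, even if arbitrary literals are allowed in the matrix.

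\subsection{Undecidability}\label{sec:undecidable}

Theorem~\ref{thm:normal} does not bound the length of the prefix. We now show that three quantifiers per constraint already give undecidability. A \emph{domino system} consists of a finite nonempty set $\mathcal T$ of tiles and two relations $\mathsf H,\mathsf V\subseteq\mathcal T^2$. A \emph{tiling} is a map $\tau\colon\nats^2\to\mathcal T$ such that, for all $k,l$,
\[
(\tau(k,l),\tau(k+1,l))\in\mathsf H\qquad\text{and}\qquad(\tau(k,l),\tau(k,l+1))\in\mathsf V.
\]
It is undecidable whether a given domino system has a tiling \cite{Ber66}.

\begin{theorem}\label{thm:undecidable}
If $\forall\exists\exists$ is a subword of $Q$, then satisfiability of $\MLS[Q]$-conjunctions is undecidable.
\end{theorem}

\begin{proof}
For terms $s_i$ and variables $R_i$, let $\Nand(s_1,R_1;\,s_2,R_2;\,s_3,R_3)$ be the formula
\[
(\exists w,w')\big(s_1\cup(b\cap w)\notin R_1\ \wedge\ s_2\cup(b\cap w')\notin R_2\ \wedge\ s_3\cup(b\setminus(w\cap w'))\notin R_3\big).
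\]
Suppose that $b=\{o\}$. Then one of the three subsets of $b$ occurring here is empty, so the formula implies that $s_i\notin R_i$ for some $i$. The converse holds provided that $o$ belongs to no member of $R_1\cup R_2\cup R_3$. To see this, take $(w,w')$ to be $(\es,b)$, $(b,\es)$, or $(b,b)$, according as $i$ is $1$, $2$, or $3$.

Given a domino system, we use the variables $b,c,m$ and $d_i,e_j,X_i,Y_j,P_t^{i,j}$, for $i,j\in\{0,1\}$ and $t\in\mathcal T$. Subsets of $d_i$ will stand for columns of parity $i$, and subsets of $e_j$ for rows of parity $j$. Write $u_{i,j}$ for the term $u\cap(d_i\cup e_j)$. Let $\varphi$ consist of $\Sing(b,c,m)$, of literals stating that $d_0,d_1,e_0,e_1$ are pairwise disjoint, and of the following constraints for all $i,j$:
\begin{align}
&(\forall u)(\exists w)\ \ (u\cap d_i)\cup(w\cap d_{1-i})\in X_i,\label{eq:D1}\\
&(\forall u)(\exists w)\ \ (u\cap e_j)\cup(w\cap e_{1-j})\in Y_j,\label{eq:D2}\\
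&(\forall u)\ \ u_{i,j}\in\textstyle\bigcup_{t\in\mathcal T}P_t^{i,j},\label{eq:D3}\\
&(\forall u)\ \Nand\big(u\cap(d_0\cup d_1),X_i;\ u_{i,j},P_t^{i,j};\ u_{1-i,j},P_{t'}^{1-i,j}\big)&&\text{for }(t,t')\notin\mathsf H,\label{eq:D4}\\
&(\forall u)\ \Nand\big(u\cap(e_0\cup e_1),Y_j;\ u_{i,j},P_t^{i,j};\ u_{i,1-j},P_{t'}^{i,1-j}\big)&&\text{for }(t,t')\notin\mathsf V.\label{eq:D5}
\end{align}
This is an $\MLS[\forall\exists\exists]$-conjunction. We show that it is satisfiable if and only if a tiling exists.

Suppose that $\varphi$ has a model, and read the indices $i,j$ modulo $2$. By \eqref{eq:D1} and \eqref{eq:D2}, there are sequences of sets $\alpha_k\subseteq d_k$ and $\beta_l\subseteq e_l$, starting from $\es$, such that $\alpha_k\cup\alpha_{k+1}\in X_k$ and $\beta_l\cup\beta_{l+1}\in Y_l$. By \eqref{eq:D3}, we can choose as $\tau(k,l)$ a tile $t$ with $\alpha_k\cup\beta_l\in P_t^{k,l}$. By Lemma~\ref{lem:sing}, $b$ is a singleton. Hence \eqref{eq:D4}, applied to $u=\alpha_k\cup\alpha_{k+1}\cup\beta_l$, shows that $(\tau(k,l),\tau(k+1,l))\in\mathsf H$. Likewise, \eqref{eq:D5} applied to $u=\alpha_k\cup\beta_l\cup\beta_{l+1}$ gives the vertical condition. So $\tau$ is a tiling.

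Conversely, let $\tau$ be a tiling. Choose pairwise disjoint countably infinite sets $d_0,d_1,e_0,e_1$, a singleton $b=\{o\}$ disjoint from them, and $c,m$ as in Lemma~\ref{lem:sing}. Choose a surjection $\nu_i$ from $\pow{d_i}$ onto the natural numbers of parity $i$, and a surjection $\mu_j$ from $\pow{e_j}$ onto those of parity $j$. Put
\begin{align*}
X_i&:=\{\alpha\cup\alpha'\mid\alpha\subseteq d_i,\ \alpha'\subseteq d_{1-i},\ \nu_{1-i}(\alpha')=\nu_i(\alpha)+1\},\\
Y_j&:=\{\beta\cup\beta'\mid\beta\subseteq e_j,\ \beta'\subseteq e_{1-j},\ \mu_{1-j}(\beta')=\mu_j(\beta)+1\},\\
P_t^{i,j}&:=\{\alpha\cup\beta\mid\alpha\subseteq d_i,\ \beta\subseteq e_j,\ \tau(\nu_i(\alpha),\mu_j(\beta))=t\}.
\end{align*}
Surjectivity gives \eqref{eq:D1} and \eqref{eq:D2}, and \eqref{eq:D3} is immediate. Since $\tau$ is a tiling, no $u$ satisfies all three memberships $s_i\in R_i$ of an instance of \eqref{eq:D4} or \eqref{eq:D5}. As $o$ belongs to no member of the sets just defined, these constraints hold as well.
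\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined exactly which quantifier prefixes preserve the convexity of $\MLS$. The following table covers all prefixes. Its first row is due to \cite{CDM21} and \cite{COP90}.

\begin{center}
\begin{tabular}{lll}
\hline
Prefix $Q$ & $\MLS[Q]$ convex & Satisfiability\\
\hline
$\exists^*$ & yes & $\mathsf{NP}$-complete\\
$\exists^*\forall^+$ & yes & $\EXP$-complete\\
$\exists^*\forall^+\exists\,\forall^*$ & no & not settled here\\
with subword $\forall\exists\exists$ & no & undecidable\\
\hline
\end{tabular}
\end{center}

In the convex cases, one run of the procedure of Lemma~\ref{lem:upper} finds all the equalities that a Nelson-Oppen solver has to propagate from a given conjunction.

Two questions remain open. The first is decidability for the third row, where Lemma~\ref{lem:lower} gives $\EXP$-hardness. Our definition of singletons uses two existential variables in the scope of a universal one, and we do not know whether one would suffice. The second concerns the axiom of foundation, on which Lemma~\ref{lem:gadget}(a) depends. It would be interesting to know whether quantified conjunctions can still express disjunction in a universe of non-well-founded sets.

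\end{document}
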